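\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{mathptmx}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Sharp worst-case rate of Newton-like iteration for a nonlinear eigen-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $Ax+F(x)=\lambda x$, where $A$ is an irreducible Stieltjes matrix and $F$ is a convex componentwise nonlinearity. Guo gave conditions under which the Newton-like iteration that uses its $k$th derivative for $n_k$ steps converges monotonically, and left the choice of $n_k$ open. We answer this question asymptotically for the worst case over all problems, of all dimensions, that satisfy these conditions and whose initial derivative is at most $\kappa$ times the derivative at the solution. If $n_k=s$ and $\kappa/s\to\infty$, the worst-case exponential rate per derivative is asymptotic to
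\[
\min_{\ell>0}\frac{\frac12\log(\kappa/s)+s\ell}{\sqrt{\kappa(1-e^{-\ell})}} .
\]
In particular, $s=o(\log\kappa)$ saves no derivative evaluations over Newton's method to leading order. The lower bound extends to deterministic adaptive rules for choosing $n_k$. If a derivative costs $c$ steps, an explicit constant $n_k$ is asymptotically optimal among these rules as $c\to\infty$, $\kappa/c\to\infty$ and the tolerance tends to zero.

\vspace{2mm}\noindent\textbf{Keywords}: eigen-problem, Stieltjes matrix, Newton-like method, convergence rate, lower bound
\end{abstract}

\section{Introduction}
We begin with notation. The signs $\ge$ and $>$ between vectors or matrices are meant entrywise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\one$ for the vector of ones and $e_i$ for the $i$th unit vector. A Z-matrix has nonpositive off-diagonal entries, and a Stieltjes matrix is a symmetric positive definite Z-matrix. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

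This paper concerns the positive solution $q$ of
\begin{equation}\label{eq0}
\G(x)=Ax+F(x)-\lambda x=0,\qquad F(x)=(f_1(x_1),\dots,f_n(x_n))^T,
\end{equation}
where $A$ is an irreducible $n\times n$ Stieltjes matrix and the $f_i$ are convex. The standard example is the discretized Gross--Pitaevskii equation, in which $f_i$ is cubic.

Existence and uniqueness of $q$ were proved in \cite{choi2001}, and monotone convergence of Newton's method in \cite{choi2002}; see \cite{or} for the general theory of monotone iterations. Guo \cite{guo} extended monotone convergence to the method of Shamanskii \cite{sham}, in which the $k$th Fr\'echet derivative is used for $n_k$ steps. That paper gives no rate. It takes $n_k=3$ in the experiments and leaves the optimal $n_k$ as an open question.

The question has been studied in other settings. Brent \cite{brent} optimizes $n_k$ by means of the local order of convergence. For minimization with a Lipschitz Hessian, Doikov, Chayti and Jaggi \cite{dcj} prove global bounds for regularized methods, which are best when the period equals the relative cost of a Hessian. Zhang et al.\ \cite{zclz} determine the convex oracle complexity in that setting up to logarithmic factors, and \cite{ads} treats a regularized semismooth method. Without a Lipschitz Hessian, Arjevani and Shamir \cite{as} show that deterministic second-order methods need a number of steps per digit of the order of the square root of the condition number. Their examples are not restricted to the form \eqref{eq0}. None of these results gives the global rate of the undamped monotone iteration.

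We determine this rate, including its leading constant. The worst case is taken over all problems that satisfy the hypotheses of \cite{guo} and $\G'_{x_0}\preceq\kappa\G'_q$, where $x_0$ is the starting vector. Residuals are measured in the norm induced by $(\G'_q)^{-1}$. Let $n_k=s$. As $\kappa/s\to\infty$ and $\tau\to0$, the worst-case number of derivatives needed to reduce the residual by the factor $\tau$ is asymptotic to
\[
\frac{2\sqrt\kappa}{\log\kappa}\log\frac1\tau\quad\text{if }\frac{s}{\log\kappa}\to0,
\qquad
\sqrt{\frac{\kappa}{2s\log(\kappa/s)}}\,\log\frac1\tau\quad\text{if }\frac{s}{\log\kappa}\to\infty .
\]
Theorem \ref{thm3} gives one formula for both ranges and the transition between them. Thus reuse of the derivative begins to pay only when $s$ is of order $\log\kappa$. When a derivative costs $c$ steps and $1\ll c\ll\kappa$, the theorem also gives an explicit period that no deterministic adaptive rule improves to leading order.

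The upper bounds apply to every problem covered by \cite{guo}. The lower bounds are worst-case statements. In our examples $A$ is tridiagonal, the $f_i$ depend on $i$ and have large second derivatives, and $n$ grows with the number of steps. They do not conflict with fast local convergence on a fixed problem, and we claim no lower bound for the cubic nonlinearity.

Section 2 describes the method and the rate function. Section 3 proves the upper bounds and section 4 constructs the matching examples. Section 5 treats the choice of $n_k$, and section 6 concludes.

\section{Newton-like methods}
The derivative of $\G$ is the matrix $\G'_x=A-\lambda I+\diag(f_1'(x_1),\dots,f_n'(x_n))$. Given $x_0$ and positive integers $n_0,n_1,\dots$, the method of \cite{guo} sets $x_{k,0}=x_k$ and
\begin{equation}\label{method}
x_{k,j}=x_{k,j-1}-(\G'_{x_k})^{-1}\G(x_{k,j-1}),\quad j=1,\dots,n_k,\qquad x_{k+1}=x_{k,n_k}.
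\end{equation}
Each update is a \emph{step}, and the passage from $x_k$ to $x_{k+1}$ is a \emph{cycle} of length $n_k$. Newton's method is the case $n_k=1$. The following result is taken from \cite{choi2001,choi2002} and \cite[Section 3]{guo}.

\begin{lemma}\label{guo}
Let $A$ be an irreducible Stieltjes matrix with smallest eigenvalue $\mu$ and corresponding eigenvector $p>0$, and let $\lambda>\mu$. Suppose that $f_i\in C^2[0,\infty)$, that $f_i''>0$ on $(0,\infty)$, and that $f_i(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Then \eqref{eq0} has a unique positive solution $q$, and $\G'_q$ is an irreducible Stieltjes matrix. Suppose also that
\[
x_0=\beta p>q,\qquad \min_i \frac{f_i(\beta p_i)}{\beta p_i}>\lambda-\mu .
\]
Then $q<x_{k,j}<x_{k,j-1}$ for all $k\ge 0$ and $1\le j\le n_k$, all residuals $\G(x_{k,j})$ are positive, and $x_k\to q$.
\end{lemma}

For $\kappa>1$, let $\mathcal P(\kappa)$ be the class of all problems $(A,F,\lambda,x_0)$, of any dimension, that satisfy the hypotheses of Lemma \ref{guo} and
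\[
\G'_{x_0}\preceq\kappa\,\G'_q .
\]
Every problem covered by Lemma \ref{guo} belongs to some $\mathcal P(\kappa)$. We use the norm
\[
\|r\|_*=\big(r^T(\G'_q)^{-1}r\big)^{1/2}.
\]
If $q\le x\le x_0$, then $\G(x)=\bar J(x-q)$ with $\G'_q\preceq\bar J\preceq\kappa\G'_q$. Hence $\|\G(x)\|_*$ lies between the energy error $((x-q)^T\G'_q(x-q))^{1/2}$ and $\kappa$ times that error.

The $n_k$ may be chosen during the run. A \emph{rule} is a deterministic procedure that decides after each step whether to start a new cycle. At the current iterate $y$ it may use $\kappa$, $A$, $\lambda$, $x_0$, its earlier decisions, and the restriction of each $f_i$ to $[y_i,\infty)$. These data determine all iterates, residuals and derivatives met so far. So prescribed sequences $n_k$ and tests on the observed decrease of the residual are rules.

For real $s$ with $1\le s\le\kappa/100$, put
\begin{equation}\label{rate}
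\Lambda(s)=\frac12\log\frac\kappa s,\qquad
w(s)=\min_{\ell>0}\frac{\Lambda(s)+s\ell}{\sqrt{1-e^{-\ell}}},\qquad
\gamma(s)=\frac{w(s)}{\sqrt\kappa}.
\end{equation}
Note that $\Lambda(s)>2$.

\begin{lemma}\label{lrate}
Write $\Lambda=\Lambda(s)$ and $w=w(s)$.
\begin{itemize}
\item[(a)] The minimizer in \eqref{rate} is the unique positive root $\ell$ of $s(2e^\ell-2-\ell)=\Lambda$. With $t_0=se^\ell$ we have $w^2=4t_0(t_0-s)$ and $\Lambda/2\le t_0-s\le\Lambda$. In particular $e^\ell\ge1+1/s$.
\item[(b)] $\max\{\Lambda,2\sqrt{s\Lambda}\}\le w\le2\sqrt{\Lambda(\Lambda+s)}$ and $\sqrt{s/\kappa}\le\gamma(s)\le2(\Lambda+1)e^{-\Lambda}<1$.
\item[(c)] $w\sim\Lambda$ if $s/\Lambda\to0$, and $w\sim2\sqrt{s\Lambda}$ if $s/\Lambda\to\infty$.
\item[(d)] $w(s)$ is increasing in $s$.
\end{itemize}
\end{lemma}
\begin{proof}
The $\ell$-derivative of the quotient in \eqref{rate} has the sign of $s(2e^\ell-2-\ell)-\Lambda$, which increases with $\ell$. At the root, $\Lambda+s\ell=2(t_0-s)$ and $0\le s\ell\le t_0-s$. This gives (a) and the upper bound for $w$. The lower bounds follow from $1-e^{-\ell}\le\min\{1,\ell\}$, and the bounds for $\gamma$ from $\sqrt{s/\kappa}=e^{-\Lambda}$. Part (c) follows from (b) and, in the first case, the trial value $\ell=\sqrt{\Lambda/s}$. Finally, at the minimizer,
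\[
w'(s)=\frac{\ell-1/(2s)}{\sqrt{1-e^{-\ell}}}>0,
\]
because $\ell\ge\log(1+1/s)>1/(2s)$.
\end{proof}

\section{Convergence Analysis}
We first recall some standard facts. Part (a) can be found in \cite{varga}. Part (b) follows from the exponential series after a shift by a multiple of $I$.

\begin{lemma}\label{std}
\begin{itemize}
\item[(a)] A Stieltjes matrix $X$ satisfies $X^{-1}\ge0$, and $X^{-1}>0$ if it is irreducible. If $D\ge0$ is diagonal, then $(X+D)^{-1}\le X^{-1}$ and $(X+D)^{-1}\preceq X^{-1}$.
\item[(b)] If $X\le Y$ are Z-matrices and $t\ge0$, then $0\le e^{-tY}\le e^{-tX}$.
\end{itemize}
\end{lemma}

The next two lemmas bound from below the probability that a reversible Markov chain is absorbed early. The bound involves only a resistance $R$ and a total mass $M$. Differentiating an average of the logarithm of a solution goes back to Nash \cite{nash}. Bounded functions of this logarithm are used by Hino and Ram\'{\i}rez \cite{hr} to prove Varadhan's small-time formula for symmetric diffusions. We need a version that holds uniformly over finite graphs and retains the Gaussian constant $1/4$.

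\begin{lemma}\label{edge}
Let $0<\alpha\le1/4$ and $\Theta(x)=\tanh(\alpha x)$. For all real $x,y,\xi$,
\[
\Theta'(x)(e^\xi-1)+\Theta'(y)(e^{-\xi}-1)\ge4(1-2\alpha)(\xi-y+x)\big(\Theta(y)-\Theta(x)\big).
\]
\end{lemma}
\begin{proof}
Put $a=4(1-2\alpha)$, $d=y-x$, $l=\log(\cosh\alpha y/\cosh\alpha x)$ and $\zeta=\xi+l$. Then $|l|\le\alpha|d|$. After multiplication by $\alpha^{-1}\cosh\alpha x\cosh\alpha y$, the claim becomes
\[
2\cosh\zeta-2\cosh l\ge a(\xi-d)d\,\frac{\sinh\alpha d}{\alpha d},
\]
where the last quotient is $1$ if $d=0$. The function $z\mapsto2\cosh\sqrt z$ is convex on $[0,\infty)$. Its tangent at $z=\alpha^2d^2$ gives
\[
2\cosh\zeta-2\cosh l\ge2\cosh\zeta-2\cosh\alpha d\ge(\zeta^2-\alpha^2d^2)\frac{\sinh\alpha d}{\alpha d}.
\]
Since $a\zeta d\le\zeta^2+a^2d^2/4$ and $a\ge\alpha$, we also have
\[
a(\xi-d)d\le a\zeta d-a(1-\alpha)d^2\le\zeta^2-a\alpha d^2\le\zeta^2-\alpha^2d^2 .\qedhere
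\]
\end{proof}

\begin{lemma}\label{gauss}
For each $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $Q$ be a Stieltjes matrix with $Q\one>0$, let $D$ be a diagonal matrix with positive diagonal, and let $\nu\ge0$ satisfy $\nu^T\one=1$. Put
\[
R=\nu^TQ^{-1}\nu,\qquad M=\one^TD\one,\qquad P(t)=\one-e^{-tD^{-1}Q}\one .
\]
Then $P(t)$ is increasing in $t$, and
\[
\nu^TP(t)\ge c_\epsilon\exp\Big(-(1+\epsilon)\frac{RM}{4t}\Big),\qquad t>0 .
\]
\end{lemma}
\begin{proof}
We have $P(0)=0$ and $P'(t)=e^{-tD^{-1}Q}D^{-1}Q\one>0$. Add an index $0$, and put $c_{ij}=-Q_{ij}$ for distinct $i,j\ge1$, $c_{i0}=c_{0i}=(Q\one)_i$ and $P_0=1$. Then
\begin{equation}\label{network}
D_{ii}P_i'=\sum_{j\ge0,\,j\ne i}c_{ij}(P_j-P_i),\qquad
x^TQy=\sum_{0\le i<j}c_{ij}(x_i-x_j)(y_i-y_j),
\end{equation}
where in the second identity the vectors $x,y$ are given zeroth entry $0$.

Choose $\alpha\in(0,1/4]$ and $H>0$, depending only on $\epsilon$, such that
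\[
(1+\epsilon)(1-2\alpha)(1-\alpha)^2\,\Theta(H)\ge1 .
\]
Fix $t>0$, and let
\[
b=(1+\epsilon)\frac{RM}{4t},\qquad S=\{i\ge1: P_i(t)\le e^{-b-2H}\}.
\]
It suffices to show that $\sum_{i\in S}\nu_i\le1-\alpha$, since the lemma then holds with $c_\epsilon=\alpha e^{-2H}$. We may assume that $S$ is not empty.

Define $V$ by $V_i=1$ for $i\in S$ and $(QV)_i=0$ for $i\notin S$, and put $V_0=0$. Lemma \ref{std}(a), applied to the principal submatrix of $Q$ outside $S$, gives $0\le V\le\one$. Hence $\sigma=QV$ is nonnegative and supported in $S$, and $\one^T\sigma=V^TQV$. On the time interval $(0,t]$ put
\[
h_i=\log P_i+bV_i+H\quad(i\ge0),\qquad \Phi=\sum_{i\ge1}D_{ii}\Theta(h_i).
\]
We differentiate $\Phi$ by \eqref{network} and add the nonpositive terms $c_{0j}\Theta'(h_0)(P_j-1)$. Lemma \ref{edge} with $x=h_i$, $y=h_j$ and $\xi=\log(P_j/P_i)$ then gives
\begin{align*}
\Phi'&\ge\sum_{0\le i<j}c_{ij}\Big[\Theta'(h_i)\Big(\frac{P_j}{P_i}-1\Big)+\Theta'(h_j)\Big(\frac{P_i}{P_j}-1\Big)\Big]\\
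&\ge4(1-2\alpha)b\sum_{0\le i<j}c_{ij}(V_i-V_j)\big(\Theta(h_j)-\Theta(h_i)\big)\\
&=4(1-2\alpha)b\sum_{i\in S}\sigma_i\big(\Theta(H)-\Theta(h_i)\big).
\end{align*}
For $i\in S$ we have $h_i\le-H$ throughout $(0,t]$. Therefore $\Phi'\ge8(1-2\alpha)b\,\Theta(H)V^TQV$ on this interval. Since $|\Phi|\le M$,
\[
R\,V^TQV\le\frac{RM}{4(1-2\alpha)bt\,\Theta(H)}\le(1-\alpha)^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_{i\in S}\nu_i\le\nu^TV\le(R\,V^TQV)^{1/2}\le1-\alpha$.
\end{proof}

We now fix a problem in $\mathcal P(\kappa)$ and a number $0<\eta\le1/\kappa$, and write
\[
r_k=\G(x_k),\quad J_k=\G'_{x_k},\quad J_*=\G'_q,\quad \Delta_k=J_k-J_{k+1},\quad B_k=J_*-\eta(J_k-J_*).
\]
By Lemma \ref{guo}, $\Delta_k$ and $J_k-J_*$ are diagonal with positive diagonal. Moreover
\begin{equation}\label{Bk}
\big(1-\eta(\kappa-1)\big)J_*\preceq B_k\preceq J_*,\qquad B_{k+1}=B_k+\eta\Delta_k,
\end{equation}
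so $B_k$ is an irreducible Stieltjes matrix. We measure progress by
\[
E_k=r_k^T(B_k^{-1}-J_k^{-1})r_k .
\]
Let $d=J_k^{-1}\G(x_{k,j-1})$, and let $\bar J$ be the mean of $\G'$ on the segment from $x_{k,j}$ to $x_{k,j-1}$. Then $\bar J\ge J_{k+1}$, so $\G(x_{k,j})=(J_k-\bar J)d\le\Delta_kd$. Consequently
\begin{equation}\label{resid}
0<r_{k+1}\le(\Delta_kJ_k^{-1})^{n_k}r_k .
\end{equation}
In the next two lemmas we put $s=n_k$, omit the index $k$, and replace the index $k+1$ by $+$.

\begin{lemma}\label{crude}
For every $s\ge1$,
\[
\max\{E_+,\|r_+\|_*^2\}\le r_+^TB_+^{-1}r_+\le(1+\eta)^{-2s}\bigg(1+\sqrt{\frac{(2s-1)\eta}{1+\eta}}\bigg)^{-2}E .
\]
\end{lemma}
\begin{proof}
The first inequality follows from the definition of $E_+$ and \eqref{Bk}. Put $\tilde J=B+(1+\eta)\Delta$, so that $J-\tilde J=(1+\eta)(J_+-J_*)$ is diagonal and nonnegative. Let $Y=\Delta^{-1/2}B\Delta^{-1/2}$ and $z=\Delta^{-1/2}r$. By \eqref{resid} and Lemma \ref{std}(a), $r_+\le(\Delta\tilde J^{-1})^sr$ and $B_+^{-1}\ge0$. Hence
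\begin{align*}
r_+^TB_+^{-1}r_+&\le z^T\big(Y+(1+\eta)I\big)^{-2s}(Y+\eta I)^{-1}z,\\
E\ge r^T(B^{-1}-\tilde J^{-1})r&=(1+\eta)\,z^TY^{-1}\big(Y+(1+\eta)I\big)^{-1}z .
\end{align*}
At an eigenvalue $\sigma>0$ of $Y$, the second matrix function divided by the first is
\[
(1+\eta)(\sigma+1+\eta)^{2s-1}\Big(1+\frac\eta\sigma\Big)\ge(1+\eta)^{2s}\Big(1+\frac{(2s-1)\sigma}{1+\eta}\Big)\Big(1+\frac\eta\sigma\Big).
\]
Now use $(1+x)(1+y)\ge(1+\sqrt{xy})^2$.
\end{proof}

The following lemma improves Lemma \ref{crude} by an unbounded factor in the exponent as $\kappa/s\to\infty$.

\begin{lemma}\label{sharp}
For each $\epsilon\in(0,1)$ there is $\delta\in(0,1/100]$, depending only on $\epsilon$, such that, if $\eta=(1-\epsilon)/\kappa$ and $s\le\delta\kappa$, then
\[
E_+\le\big(1+(1-\epsilon)^2\gamma(s)\big)^{-2}E .
\]
\end{lemma}
\begin{proof}
Let $T=\Delta J^{-1}=(I+J_+\Delta^{-1})^{-1}$. The matrix $J_+\Delta^{-1}$ is a Z-matrix and is similar to a positive definite matrix. So for $a>0$,
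\begin{equation}\label{power}
T^a=\int_0^\infty e^{-tJ_+\Delta^{-1}}g_a(t)\,dt\ge0,\qquad g_a(t)=\frac{t^{a-1}e^{-t}}{\Gamma(a)} .
\end{equation}
We split off half a step. Put
\[
\rho=T^{1/2}r>0,\quad v=B_+^{-1}\rho>0,\quad Z=\rho^Tv,\quad R=\frac{\rho^TJ_+^{-1}\rho}{Z},\quad M=\frac{v^T\Delta v}{Z}.
\]

First we bound $E$ from below. Since $B\le J_+$, formula \eqref{power} and Lemma \ref{std}(b) give $\rho\le(I+B\Delta^{-1})^{-1/2}r$. With $Y$ and $z$ as in the previous proof,
\[
\rho^TB^{-1}\rho\le z^TY^{-1}(I+Y)^{-1}z=r^T\big(B^{-1}-(B+\Delta)^{-1}\big)r\le E .
\]
Also $\rho^TB^{-1}\rho\ge2\rho^Tv-v^TBv=Z+\eta v^T\Delta v$. Thus
\begin{equation}\label{Elow}
E\ge Z(1+\eta M).
\end{equation}

Next we bound $E_+$ from above. Let $\hat r=T^{s-1/2}\rho$, so that $r_+\le\hat r$ by \eqref{resid}. The matrix
\[
X=B_+^{-1}-J_+^{-1}=B_+^{-1}(J_+-B_+)J_+^{-1}
\]
is symmetric and nonnegative. The vector $J_+^{-1}e^{-tJ_+\Delta^{-1}}\rho$ has $t$-derivative $-\Delta^{-1}e^{-tJ_+\Delta^{-1}}\rho\le0$. By \eqref{power} it follows that $J_+^{-1}\hat r\le J_+^{-1}\rho$, and so $X\hat r\le X\rho$. Therefore
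\[
E_+=r_+^TXr_+\le\hat r^TX\hat r\le\hat r^TX\rho .
\]
The last expression equals $\rho^TX\hat r$, so it is at most $\rho^TX\rho=Z(1-R)$. It is also at most $\hat r^Tv$, because $X\rho\le v$.

To evaluate $\hat r^Tv$, let $U=\diag(v)$ and
\[
Q=UJ_+U/Z,\qquad D=U\Delta U/Z,\qquad \nu=U\rho/Z .
\]
Then $Q\one\ge UB_+v/Z=\nu>0$ and $\nu^T\one=1$. The numbers $R$ and $M$ of Lemma \ref{gauss} are the ones defined above, and $v^Te^{-tJ_+\Delta^{-1}}\rho=Z(1-\nu^TP(t))$. Together with \eqref{Elow} this gives
\begin{equation}\label{dich}
\frac{E_+}{E}\le\frac{\min\{1-R,\,1-\Pi\}}{1+\eta M},\qquad
\Pi=\int_0^\infty\nu^TP(t)\,g_{s-1/2}(t)\,dt .
\end{equation}

Let $\Lambda,w,t_0$ be as in Lemma \ref{lrate}. If $RM\ge(1-\epsilon)^2w^2$, the claim follows from
\[
\frac{1-R}{1+\eta M}\le\frac1{(1+R)(1+\eta M)}\le\big(1+\sqrt{\eta RM}\big)^{-2}.
\]
Otherwise $(1+\epsilon)RM\le(1-\epsilon)w^2$. Then Lemmas \ref{gauss} and \ref{lrate}(a) give
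\[
\nu^TP(t)\ge\nu^TP(t_0)\ge c_\epsilon e^{-(1-\epsilon)(t_0-s)},\qquad t\ge t_0 .
\]
By Stirling's formula there is an absolute constant $c_0>0$ such that
\[
g_{s-1/2}(t)\ge c_0s^{-1/2}(t/s)^{-3/2}e^{-\Omega(t)},\qquad \Omega(t)=t-s-s\log(t/s).
\]
Lemma \ref{lrate}(a) shows that $\Omega(t_0)=\Lambda-(t_0-s)$. On $[t_0,t_0+\sqrt s]$ we have $t/s\le2+\Lambda$ and $\Omega'(t)\le\min\{1,(\Lambda+\sqrt s)/s\}$, and hence $\Omega(t)\le\Omega(t_0)+\sqrt\Lambda+1$. Integrating over this interval and using $t_0-s\ge\Lambda/2$, we obtain
\[
\Pi\ge c_0c_\epsilon(2+\Lambda)^{-3/2}\exp\big(-\Lambda+\epsilon\Lambda/2-\sqrt\Lambda-1\big).
\]
Here $\Lambda\ge\frac12\log(1/\delta)$. If $\delta$ is small enough, the right side exceeds $4(\Lambda+1)e^{-\Lambda}\ge2\gamma(s)$. Then \eqref{dich} gives $E_+/E\le1-2\gamma(s)\le(1+\gamma(s))^{-2}$.
\end{proof}

These lemmas yield the upper bounds.

\begin{theorem}\label{thm1}
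Apply \eqref{method} to a problem in $\mathcal P(\kappa)$, and let $m\ge1$.
\begin{itemize}
\item[(a)] For all $n_0,\dots,n_{m-1}$,
\[
\frac{\|\G(x_m)\|_*}{\|\G(x_0)\|_*}\le\sqrt\kappa\,\prod_{k=0}^{m-1}\Big(1+\frac1\kappa\Big)^{-n_k}\bigg(1+\sqrt{\frac{2n_k-1}{\kappa+1}}\bigg)^{-1}.
\]
\item[(b)] For each $\epsilon\in(0,1)$ there is $\delta\in(0,1/100]$, depending only on $\epsilon$, such that if $n_0,\dots,n_{m-1}\le\delta\kappa$, then
\[
\frac{\|\G(x_m)\|_*}{\|\G(x_0)\|_*}\le\frac4{\sqrt\epsilon}\exp\Big(-(1-\epsilon)\sum_{k=0}^{m-1}\gamma(n_k)\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
For (a), take $\eta=1/\kappa$. Then $E_0\le\kappa\|r_0\|_*^2$ by \eqref{Bk}, and we apply Lemma \ref{crude} to each cycle.

For (b), take $\eta=(1-\epsilon)/\kappa$. Then $E_0\le\|r_0\|_*^2/\epsilon$ by \eqref{Bk}, and $\|r_m\|_*^2\le E_{m-1}$ by Lemma \ref{crude}. Apply Lemma \ref{sharp} to the first $m-1$ cycles. Since $\gamma(n_{m-1})<1$,
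\[
\|r_m\|_*\le\frac2{\sqrt\epsilon}\prod_{k=0}^{m-1}\big(1+(1-\epsilon)^2\gamma(n_k)\big)^{-1}\|r_0\|_* .
\]
Decrease $\delta$ so that $\gamma(n_k)\le\epsilon$, which is possible by Lemma \ref{lrate}(b). Each factor of the product is then at most $\exp(-(1-\epsilon)^3\gamma(n_k))$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof.
\end{proof}

\section{A Lower Bound}
Our examples live on a path. Each $f_i$ is nearly affine on the range of the iterates, except for one sharp bend just below an iterate. The bends are revealed from left to right, so the residual has to travel along the path. The use of a chain and of an adversary who completes the function during the run is classical \cite{ny,as}. A chain divided into blocks is used against lazy Hessians in \cite{zclz}. A slowly moving front also explains the behaviour of active set methods for obstacle problems \cite{ph}. The point here is to find the least speed at which the bends must be revealed.

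Fix $0<\epsilon\le1/8$, and put $h=\epsilon$ and $\vartheta=1/(\kappa-1)$. Let $L$ be the $n\times n$ matrix with
\[
(Lx)_i=h^{-2}(2x_i-x_{i-1}-x_{i+1}),
\]
where the entries with indices $0$ and $n+1$ are taken equal to those with indices $1$ and $n$. Let $K=L+\vartheta I$. For $0<\theta\le1$ put $\omega(\theta)=(2/h)\arsinh(h\sqrt\theta/2)$. Then
\[
2\cosh(h\omega(\theta))-2=h^2\theta,\qquad(1-\epsilon)\sqrt\theta\le\omega(\theta)\le\sqrt\theta .
\]
The vector $u$ with $u_i=\cosh((i-\frac12)h\omega(\vartheta))$ therefore satisfies, for $\kappa\ge4/\epsilon^2$,
\begin{equation}\label{uprop}
u_i\le u_{i+1}\le e^{h\sqrt\vartheta}u_i,\quad(Ku)_i=0\quad(i<n),\qquad0\le(Ku)_n\le\Big(\frac{\sqrt\vartheta}h+\vartheta\Big)u_n\le u_n .
\end{equation}

We first study a linear model. Let $1\le b_1\le b_2\le\cdots$ be integers. A \emph{model cycle} of length $s$ starts from a \emph{front} $a\ge1$, with $a+b_s\le n$, and a vector $r^0\ge0$ supported in $\{1,\dots,a\}$. Let $W$ and $W_j$ be the diagonal $0$--$1$ matrices of the index sets $\{i\ge a\}$ and $\{a\le i<a+b_j\}$. The cycle computes
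\begin{equation}\label{model}
r^j=W_j(K+W)^{-1}r^{j-1},\qquad j=1,\dots,s,
\end{equation}
and ends with the vector $r^s$ and the new front $a+b_s$.

\begin{lemma}\label{lmodel}
There are $\delta\in(0,\epsilon^2/4]$ and $C>0$, depending only on $\epsilon$, with the following property. For each $\kappa\ge1/\delta$ the integers $b_j$ can be chosen, depending only on $\epsilon$ and $\kappa$, so that every model cycle satisfies
\begin{equation}\label{gbar}
\frac{u^Tr^s}{u_{a+b_s}}\ge e^{-\bar\gamma(s)}\frac{u^Tr^0}{u_a},\qquad
\bar\gamma(s)=\begin{cases}(1+8\epsilon)\gamma(s),&s\le\delta\kappa,\\ Cs/\kappa,&s>\delta\kappa.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $u^Tr^0=1$. Put $d^j=(K+W)^{-1}r^{j-1}\ge0$ and $z^j=(W-W_j)d^j\ge0$. Since $z^j_n=d^j_n$, \eqref{uprop} gives
\[
u^Tr^{j-1}=(Ku)^Td^j+u^T(r^j+z^j)\le u^Tr^j+2u^Tz^j .
\]
Hence
\begin{equation}\label{loss}
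u^Tr^s\ge1-2\sum_{j=1}^su^Tz^j .
\end{equation}

Let $\ell>0$ and $\theta=1-e^{-\ell}$, and suppose that $\omega(\theta)\ge\sqrt\vartheta$. Define $\phi_i=u_i$ for $i\le a$, $\phi_0=\phi_1$, and
\[
\phi_{i+1}-\phi_i=\phi_i-\phi_{i-1}+h^2(\vartheta+\theta)\phi_i,\qquad a\le i<n .
\]
Then $\phi$ is increasing and $(K+\theta W)\phi\ge0$, with equality except in the last row. Comparing values and first differences by induction on $l\ge0$, we find $\phi_{a+l}\ge u_a\cosh(lh\omega(\theta))$. By \eqref{uprop},
\[
u_{a+l}\le2\exp\big(-lh(\omega(\theta)-\sqrt\vartheta)\big)\phi_{a+l}.
\]
From $(K+W)\phi\ge e^{-\ell}W\phi$ we get $\phi^Tr^{j-1}\ge e^{-\ell}\phi^T(r^j+z^j)$. Thus $\sum_{j\le s}e^{-j\ell}\phi^Tz^j\le\phi^Tr^0=1$. The vector $z^j$ is supported in $\{i\ge a+b_j\}$. So for any set $\mathcal J$ of steps of the cycle on which $j\le t$ and $hb_j\ge\varrho$,
\begin{equation}\label{block}
\sum_{j\in\mathcal J}u^Tz^j\le2\exp\big(t\ell-\varrho(\omega(\theta)-\sqrt\vartheta)\big).
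\end{equation}

Now take
\[
b_j=\big\lceil(1+4\epsilon)w(j)/h\big\rceil\quad(j\le\delta\kappa),\qquad
b_j=\big\lceil C_1j/(h\sqrt\kappa)\big\rceil\quad(j>\delta\kappa),
\]
where $C_1\ge2/\delta$. This sequence is nondecreasing by Lemma \ref{lrate}(b),(d).

Divide the steps $j\le s'=\min\{s,\delta\kappa\}$ into the blocks $t_i\le j<t_{i+1}$, where $t_i=(1+\epsilon)^i\le s'$. For the $i$th block let $\ell$ be the minimizer for $w(t_i)$. By Lemma \ref{lrate}(a), $\theta\ge1/(1+t_i)\ge1/(2\delta\kappa)$. So $\vartheta/\theta\le4\delta\le\epsilon^2$, and $\omega(\theta)-\sqrt\vartheta\ge(1-2\epsilon)\sqrt\theta$. We apply \eqref{block} with $t=t_{i+1}$ and $\varrho=(1+4\epsilon)w(t_i)$. Since $(1+4\epsilon)(1-2\epsilon)\ge1+\epsilon$, the exponent is at most
\[
(1+\epsilon)t_i\ell-(1+\epsilon)\big(\Lambda(t_i)+t_i\ell\big)=-(1+\epsilon)\Lambda(t_i).
\]
Summing a geometric series, we obtain
\begin{equation}\label{short}
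\sum_{j\le s'}u^Tz^j\le2\sum_{t_i\le s'}\Big(\frac{t_i}\kappa\Big)^{(1+\epsilon)/2}\le\frac{2\delta^{\epsilon/2}}{1-(1+\epsilon)^{-1/2}}\sqrt{\frac{s'}\kappa}\le\frac\epsilon4\sqrt{\frac{s'}\kappa},
\end{equation}
once $\delta$ is small enough. This fixes $\delta$.

If $s\le\delta\kappa$, then \eqref{loss}, \eqref{short} and Lemma \ref{lrate}(b) give $u^Tr^s\ge1-\epsilon\gamma(s)/2\ge e^{-\epsilon\gamma(s)}$. Also
\[
\log(u_{a+b_s}/u_a)\le hb_s\sqrt\vartheta\le(1+5\epsilon)(1+\epsilon)\gamma(s)\le(1+7\epsilon)\gamma(s).
\]
This proves \eqref{gbar} in the first case.

If $s>\delta\kappa$, divide the remaining steps into the blocks $2^i\delta\kappa<j\le2^{i+1}\delta\kappa$, $i\ge0$. Take $\ell=32/\kappa$. Then $\theta\ge16/\kappa$ and $\omega(\theta)-\sqrt\vartheta\ge1/\sqrt\kappa$. By \eqref{block}, these steps contribute at most $\sum_{i\ge0}2\exp((64-C_1)2^i\delta)$ to the sum in \eqref{loss}. Choose $C_1$ so that this is at most $1/8$. Then $u^Tr^s\ge1/2$. Since $s/\kappa>\delta$, we have $\log2+hb_s\sqrt\vartheta\le Cs/\kappa$ for a suitable $C$.
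\end{proof}

From now on $\kappa\ge1/\delta$, the $b_j$ are those of Lemma \ref{lmodel}, $N\ge1$ is given, and $n=Nb_N+1$. A \emph{schedule} is a division of $N$ steps into cycles. Given a schedule, run the corresponding model cycles one after another, starting from the front $1$ and the vector $\bar r_0=e_1$. Let $\bar r_t$ be the vector after $t$ steps. It is nonnegative and nonzero. Similarly, let $y_t$ denote the iterate of \eqref{method} after $t$ steps. The next lemma shows that the model is a limit of actual runs.

\begin{lemma}\label{real}
For each schedule and each $\varsigma\in(0,1)$ there is a problem in $\mathcal P(\kappa)$, with $A=L+I$, $\lambda=2$ and $x_0=10\kappa\one$, such that the run with this schedule has the following properties.
\begin{itemize}
\item[(a)] As $\varsigma\to0$, we have $\G'_q\to K$ and $\G(y_t)\to\bar r_t$ for $0\le t\le N$.
\item[(b)] For fixed $\varsigma$, the vector $y_t$ and the restrictions of the $f_i$ to $[(y_t)_i,\infty)$ depend only on the division of the first $t$ steps into cycles.
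\end{itemize}
\end{lemma}
\begin{proof}
Here $\mu=1$, $p=\one$ and $\beta=10\kappa$. Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Given thresholds $\xi_i\in[7\kappa,\beta]$, define $f_i(\xi)=\xi+\psi_i(\xi)$ for $\xi\ge7\kappa$, where
\[
\psi_i(\xi)=(e_1)_i+(1+\vartheta-\varsigma)(\xi-\beta)+\varsigma e^{\xi-\beta}+(1-\varsigma)\,\varsigma\,\chi\Big(\frac{\xi_i-\xi}\varsigma\Big).
\]
Then $\psi_i''>0$, $0<\psi_i(\beta)<2$, and $\vartheta<\psi_i'\le1+\vartheta$ on $[7\kappa,\beta]$. On this interval $\psi_i'(\xi)$ is within $\varsigma$ of $1+\vartheta$ if $\xi\ge\xi_i$, and within $\varsigma$ of $\vartheta$ if $\xi\le\xi_i-\varsigma$. The bounds on the slope give $-6\kappa<\psi_i(7\kappa)<0$. Hence
\[
0<f_i(7\kappa)<7\kappa f_i'(7\kappa).
\]
We can therefore extend $f_i''$ positively and continuously to $[0,7\kappa]$ so that
\[
\int_0^{7\kappa}f_i''(\xi)\,d\xi=f_i'(7\kappa),\qquad\int_0^{7\kappa}(7\kappa-\xi)f_i''(\xi)\,d\xi=f_i(7\kappa).
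\]
This gives $f_i\in C^2[0,\infty)$ with $f_i(0)=f_i'(0)=0$. With $\psi_i(\xi)=f_i(\xi)-\xi$ everywhere, $\G(x)_i=(Lx)_i+\psi_i(x_i)$.

By convexity, $\psi_i<0$ on $(0,7\kappa]$ and $\psi_i>0$ on $[\beta,\infty)$. Looking at the rows of $\G(q)=0$ where $q$ is smallest and largest, we get $7\kappa\one<q<x_0$. Also $f_i(\beta)/\beta>1=\lambda-\mu$, and
\[
\G'_{x_0}=L+(1+\vartheta)I\preceq\kappa K\preceq\kappa\G'_q .
\]
So the problem belongs to $\mathcal P(\kappa)$ for all choices of the thresholds.

Let $t(i)$ be the first $t$ for which $i$ belongs to the index set of the matrix $W_j$ used in the model step from $\bar r_t$ to $\bar r_{t+1}$. If there is no such $t$, let $t(i)=N$. Start with all thresholds equal to $7\kappa$. For $t=0,\dots,N$ in turn, compute $y_t$ and reset $\xi_i=(y_t)_i$ for every $i$ with $t(i)=t$. This does not change $f_i$ on $[(y_t)_i,\infty)$. Since the iterates decrease, it does not change $y_0,\dots,y_t$ either. The resets made before time $t$ depend only on the first $t$ steps of the schedule, which proves (b).

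We prove (a) by induction. Suppose that $\G(y_t)\to\bar r_t$ and that $y_0,\dots,y_t$ have strictly decreasing limits. Let $y_{t'}$, $t'\le t$, be the point whose derivative is used in the next step. Then $\psi_i'((y_{t'})_i)$ tends to $\vartheta$ if $t(i)<t'$, and to $1+\vartheta$ otherwise. So this derivative tends to the matrix $K+W$ of the current model cycle, and
\[
y_t-y_{t+1}\to d=(K+W)^{-1}\bar r_t>0 .
\]
The mean of $\psi_i'$ over $[(y_{t+1})_i,(y_t)_i]$ tends to $\vartheta$ if $t(i)\le t$, and to $1+\vartheta$ otherwise. Hence
\[
\G(y_{t+1})\to\bar r_t-(K+W-W_j)d=W_jd=\bar r_{t+1}.
\]
Finally, convexity gives $y_N-q\ge(\G'_{x_0})^{-1}\G(y_N)$, and the right side has a positive limit. As $\xi_i\ge(y_N)_i$ for every $i$, we conclude that $\G'_q\to K$.
\end{proof}

\begin{theorem}\label{thm2}
Let $0<\epsilon\le1/8$, let $\delta$ and $\bar\gamma$ be as in Lemma \ref{lmodel}, and let $\kappa\ge1/\delta$. For every rule and every $N\ge1$ there is a problem in $\mathcal P(\kappa)$, with $A$ tridiagonal, such that the following holds for $1\le t\le N$. If the rule divides the first $t$ steps into cycles of lengths $n_0,\dots,n_{m-1}$, the last one possibly unfinished, then
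\[
\frac{\|\G(y_t)\|_*}{\|\G(x_0)\|_*}\ge\frac12\exp\Big(-\sum_{k=0}^{m-1}\bar\gamma(n_k)\Big).
\]
\end{theorem}
\begin{proof}
First fix a schedule. End the current model cycle after step $t$, and let $a$ be the resulting front. By Lemma \ref{lmodel},
\[
u^T\bar r_t/u_a\ge\exp\Big(-\sum_k\bar\gamma(n_k)\Big).
\]
The vector $g=K^{-1}e_a$ satisfies $(Kg)_i=0$ for $i<a$, so $g_i=g_au_i/u_a$ for $i\le a$. Since $\bar r_t$ is supported in $\{1,\dots,a\}$, the Cauchy--Schwarz inequality gives
\[
\bar r_t^TK^{-1}\bar r_t\ge(g^T\bar r_t)^2/g_a=g_a\,(u^T\bar r_t/u_a)^2 .
\]
Now $1/g_a=\min\{v^TKv:v_a=1\}$. Let $\tilde v$ be the minimizer for $a=1$, and put $v_i=\tilde v_{1+|i-a|}$. Every edge or vertex term of $\tilde v^TK\tilde v$ occurs at most twice in $v^TKv$. Hence $g_a\ge\frac12e_1^TK^{-1}e_1$, and
\[
\bigg(\frac{\bar r_t^TK^{-1}\bar r_t}{\bar r_0^TK^{-1}\bar r_0}\bigg)^{1/2}\ge\frac1{\sqrt2}\exp\Big(-\sum_k\bar\gamma(n_k)\Big).
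\]

There are finitely many schedules. By Lemma \ref{real}(a), we can choose one $\varsigma$ for which the asserted inequality holds for every schedule, run on its own problem, and every $t\le N$. By Lemma \ref{real}(b), the information available to the rule at $y_t$ is determined by the decisions taken before that time. We may thus build a schedule one decision at a time, always taking the decision of the rule. On the problem belonging to this schedule, the rule produces exactly this schedule.
\end{proof}

For $s\le\delta\kappa$, Theorem \ref{thm2} matches Theorem \ref{thm1}(b) up to a factor $1+O(\epsilon)$ in the exponent. For longer cycles, it matches the exponent of order $s/\kappa$ in Theorem \ref{thm1}(a) up to a constant factor.

\section{The Choice of \texorpdfstring{$n_k$}{nk}}
Let $0<\tau<1$. We count work up to the first iterate $y$ with $\|\G(y)\|_*\le\tau\|\G(x_0)\|_*$. A step costs $1$, and evaluating and factoring a derivative costs $c$. A cycle of length $s$ thus costs $c+s$. Rules may depend on $c$ and $\tau$, and worst cases are taken over $\mathcal P(\kappa)$.

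\begin{theorem}\label{thm3}
\begin{itemize}
\item[(a)] Let $n_k=s$ for all $k$. As $\kappa/s\to\infty$ and $\tau\to0$, the worst-case number of cycles is asymptotic to $\gamma(s)^{-1}\log(1/\tau)$.
\item[(b)] Let $\Lambda_c=\frac12\log(\kappa/c)$. As $c\to\infty$, $\kappa/c\to\infty$ and $\tau\to0$, the infimum over all rules of the worst-case cost is asymptotic to $\mathcal C\log(1/\tau)$, where
\[
\mathcal C=\frac{c\sqrt\kappa}{\Lambda_c}\sqrt{1-e^{-\Lambda_c/c}} .
\]
This cost is attained asymptotically by the constant choice
\begin{equation}\label{opt}
n_k=\lceil s_*\rceil,\qquad s_*=\frac{\Lambda_c}{2e^{\Lambda_c/c}-2-\Lambda_c/c}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems \ref{thm1}(b) and \ref{thm2} by letting $\epsilon\to0$. An unfinished cycle is covered by Lemma \ref{lrate}(d).

For (b), put $\ell_c=\Lambda_c/c$ and $z=\sqrt{1-e^{-\ell_c}}$. Then $\mathcal C=\sqrt\kappa\,z/\ell_c\le\sqrt{c\kappa/\Lambda_c}=o(\kappa)$. Given $1\le s\le\kappa/100$, let $s'=\max\{s,c/\Lambda_c\}$. By Lemma \ref{lrate}(d) and the trial value $\ell_c$,
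\[
w(s)\le w(s')\le\frac{\Lambda_c+\frac12\log\Lambda_c+1+s\ell_c}{z}=(1+o(1))\frac{(c+s)\ell_c}{z},
\]
uniformly in $s$. Fix $\epsilon\in(0,1/8]$. This bound and $\mathcal C=o(\kappa)$ show that eventually
\[
\bar\gamma(s)\le(1+9\epsilon)\frac{c+s}{\mathcal C}\qquad\text{for all integers }s\ge1 .
\]
Apply Theorem \ref{thm2} with $N=\lceil\mathcal C\log(1/\tau)\rceil$. Either the rule needs more than $N$ steps, or its cost is at least $\mathcal C\log(1/(2\tau))/(1+9\epsilon)$. This proves the lower bound.

Now let $s=\lceil s_*\rceil$. Since $2e^\ell-2-\ell\ge\ell$, we have $s_*\le c$. So $s\le2c$, $\kappa/s\to\infty$ and $\Lambda(s)\ge\Lambda_c-1$. Therefore
\[
w(s)\ge\Big(1-\frac1{\Lambda_c}\Big)\min_{\ell>0}\frac{\Lambda_c+s_*\ell}{\sqrt{1-e^{-\ell}}}=\Big(1-\frac1{\Lambda_c}\Big)\frac{(c+s_*)\ell_c}{z}.
\]
The minimum is attained at $\ell_c$ because $s_*(2e^{\ell_c}-2-\ell_c)=\Lambda_c$, as in the proof of Lemma \ref{lrate}(a). Since $c+s\sim c+s_*$, we get $(c+s)/\gamma(s)\le(1+o(1))\mathcal C$. Part (a) completes the proof.
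\end{proof}

Table \ref{tab1} lists some cases of Theorem \ref{thm3}(a), evaluated by Lemma \ref{lrate}(c).

\begin{table}[h]
\begin{center}
\caption{Asymptotic worst-case counts, divided by $\log(1/\tau)$, as $\kappa\to\infty$ and $\tau\to0$}\label{tab1}
\vspace{1mm}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
$n_k$ & derivatives & steps\\ \hline
$1$ & $2\sqrt\kappa/\log\kappa$ & $2\sqrt\kappa/\log\kappa$\\ \hline
$3$ & $2\sqrt\kappa/\log\kappa$ & $6\sqrt\kappa/\log\kappa$\\ \hline
$s$, with $\log\kappa\ll s\ll\kappa$ & $\sqrt{\kappa/(2s\log(\kappa/s))}$ & $\sqrt{s\kappa/(2\log(\kappa/s))}$\\ \hline
\end{tabular}
\end{center}
\end{table}

In the limit of Theorem \ref{thm3}(b) there are two extreme cases. If $c=o(\log\kappa)$, then $\mathcal C\sim2c\sqrt\kappa/\log\kappa$, so Newton's method is already asymptotically optimal. If $c/\log\kappa\to\infty$, then $s_*\sim c$ and $\mathcal C\sim\sqrt{2c\kappa/\log(\kappa/c)}$. In this second case the optimal period agrees with the one proposed in \cite{dcj} for regularized methods.

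\section{Conclusions}
We have found the worst-case rate of the monotone Newton-like iteration on $\mathcal P(\kappa)$, with its leading constant, for cycles of length $o(\kappa)$. Under the hypotheses of \cite{guo} alone, a fixed number of steps per derivative cannot be guaranteed to save any fixed fraction of the derivative evaluations in Newton's worst case. Such savings begin with cycles of length of order $\log\kappa$. When $1\ll c\ll\kappa$ and the tolerance tends to zero, the period \eqref{opt} is asymptotically optimal among all deterministic rules. The sharp rate for a prescribed nonlinearity, such as the cubic one, is not determined here.

\begin{thebibliography}{99}
\bibitem{ads} A. Alphonse, P. Dvurechensky, C. Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069.
\bibitem{as} Y. Arjevani, O. Shamir, Oracle complexity of second-order methods for finite-sum problems, arXiv:1611.04982.
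\bibitem{brent} R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, SIAM J. Numer. Anal. 10 (1973), 327--344.
\bibitem{choi2001} Y. S. Choi, I. Koltracht, P. J. McKenna, A generalization of the Perron--Frobenius theorem for non-linear perturbations of Stieltjes matrices, Contemp. Math. 281 (2001), 325--330.
\bibitem{choi2002} Y. S. Choi, I. Koltracht, P. J. McKenna, N. Savytska, Global monotone convergence of Newton iteration for a nonlinear eigen-problem, Linear Algebra Appl. 357 (2002), 217--228.
\bibitem{dcj} N. Doikov, E. M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians, ICML 2023, arXiv:2212.00781.
\bibitem{guo} P.-C. Guo, Global monotone convergence of Newton-like iteration for a nonlinear eigen-problem, arXiv:2201.02962.
\bibitem{hr} M. Hino, J. A. Ram\'{\i}rez, Small-time Gaussian behavior of symmetric diffusion semigroups, Ann. Probab. 31 (2003), 1254--1295.
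\bibitem{nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958), 931--954.
\bibitem{ny} A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{or} J. M. Ortega, W. C. Rheinboldt, Monotone iterations for nonlinear equations with application to Gauss--Seidel methods, SIAM J. Numer. Anal. 4 (1967), 171--190.
\bibitem{ph} I. P. A. Papadopoulos, M. Hinterm\"uller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622.
\bibitem{sham} V. E. Shamanskii, A modification of Newton's method, Ukrainian Math. J. 19 (1967), 118--122.
\bibitem{varga} R. S. Varga, Matrix Iterative Analysis, 2nd ed., Springer, 2000.
\bibitem{zclz} X. Zhang, L. Chen, C. Liu, J. Zhang, Near-optimal convex optimization with lazy second-order oracles, arXiv:2610.03222.
\end{thebibliography}

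\end{document}
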